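# The Capacity–Accuracy Trade-off of a Symmetric Dense Associative Memory with a Shared Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Shafiei Kafraj, Krotov and Latham (2026) showed that a two-layer network with $N_h$ binary hidden neurons, symmetric weights and one shared threshold can have $2^{N_h}$ stable states. They also trained it to map real-valued cues to nearby attractors. We determine how much of its capacity can serve this second purpose. Our bounds hold for all weights and for every recall procedure that does not raise the energy.

Suppose patterns are presented at a contrast drawn uniformly from $[1,2]$ and are recalled, contrast included, with relative root-mean-square error $\varepsilon$. Then the recalled state carries only $O(\sqrt\varepsilon\,N_h)$ bits about the pattern, whatever the patterns and the number $N_v$ of visible neurons. An explicit network attains this order when $N_v\ge N_h\ge C/\varepsilon$.

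For centered Gaussian cues with covariance eigenvalues $i^{-\alpha}$, where $1<\alpha<3$ and $N_v\ge 2N_h$, the least mean squared error is $N_h^{-2(\alpha-1)/(\alpha+1)}$ up to logarithmic factors. With either individual thresholds or asymmetric weights it is of order $N_h^{-(\alpha-1)}$, and the recalled state again carries order $N_h$ bits.

## 1 Introduction

The capacity of an associative memory is usually measured by counting stable states. The network of Hopfield (1982) stores a number of patterns linear in its size, and dense associative memories store many more (Krotov and Hopfield, 2016). The latter can be built from pairwise synapses by adding a hidden layer, at a cost of one hidden neuron per memory (Krotov and Hopfield, 2021).

Shafiei Kafraj et al. (2026) removed that cost by using threshold neurons. With enough visible neurons, every hidden state of their network can be stable. They then learned symmetric weights and a single threshold by minimizing reconstruction error. They observed that unseen images settle at attractors resembling the cue, and noted that performance improves with network size.

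This leaves two questions. How many attractors can be used when recall must follow a continuously varying cue? And how fast can the error fall as hidden neurons are added? Counting fixed points answers neither.

We answer the first question up to constants for arbitrary patterns of variable contrast. If recall does not raise the energy and has relative error $\varepsilon$, the optimal number of bits per hidden neuron in a large network is of order $\sqrt\varepsilon$ (Theorem 1). Vanishing error therefore forces the usable capacity to be subexponential in $N_h$.

We answer the second question up to logarithms for Gaussian cues with a power-law spectrum of exponent $1<\alpha<3$ (Theorem 2). For these cues the loss comes from combining symmetry with a shared threshold. Giving up either one saves a factor $1/\varepsilon$ in hidden neurons, up to logarithms (Theorem 3).

The closest work on reconstruction error is that of Shevchenko et al. (2023). They found the optimal risk of two-layer autoencoders without biases on Gaussian data, at widths proportional to the dimension. For isotropic data, tied weights are optimal in their setting. Refinetti and Goldt (2022) found that the training of sigmoidal and ReLU autoencoders benefits from untied weights and, for ReLU units, from biases. Neither paper treats recurrent recall or the optimal choice of a shared threshold.

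A trade-off between capacity and resolution was derived by Battista and Monasson (2020), with replica methods, for a different network that stores continuous attractors. There the loss is a power of $\log(1/\varepsilon)$. Our constructions borrow the staircases of staggered thresholds used in neural integrators (Koulakov et al., 2002). Theorem 3 uses standard transform coding (Gray and Neuhoff, 1998).

Section 2 defines the model and derives the capacity bound. Section 3 treats the learning rule and the effect of relaxing the constraints. The appendices contain the constructions and the remaining details.

## 2 Model

After rescaling the weights, hidden activities and threshold, the dynamics of Shafiei Kafraj et al. are

$$\tau_v\dot v=-v+Ws,\qquad \tau_h\dot h=-h+W^\top v,\qquad s_\mu=\Theta(h_\mu-\theta).\tag{1}$$

Here $\Theta(z)$ is 1 for $z>0$ and 0 otherwise. The columns $w_\mu\in\mathbb R^{N_v}$ of $W$ and the threshold $\theta\in\mathbb R$ are arbitrary. Define

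$$s^0(v)=\Theta(W^\top v-\theta),\qquad F(v)=Ws^0(v).$$

The visible steady states are the fixed points of $F$.

With $n(s)=\sum_\mu s_\mu$, the usual energy for this architecture is

$$\mathcal E(v,s)=\tfrac12|v|^2-\sum_\mu s_\mu(w_\mu\cdot v-\theta)=\tfrac12|v-Ws|^2+U(s),\qquad U(s)=\theta\,n(s)-\tfrac12|Ws|^2 .$$

The energy of a cue $x$ is $\Phi(x)=\min_s\mathcal E(x,s)=\mathcal E(x,s^0(x))$.

A *recall rule* is a measurable map from cues $x$ to hidden states $s(x)$. The recalled pattern is $\hat x=Ws(x)$. We call the rule *downhill* if $U(s(x))\le\Phi(x)$. Appendix A shows that the following *standard rules* are downhill.

1. Apply $F$ once, several times, or until convergence.
2. Run Eq. (1) from $v(0)=x$, $h(0)=W^\top x$, with any time constants, and read $s$ at any time.
3. Run Eq. (1) from $v(0)=x$, $h(0)=0$ in the limit $\tau_h/\tau_v\to0$, and read $s$ after the initial transient. This is the regime analyzed by Shafiei Kafraj et al.

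Every downhill rule satisfies, for all $x$ and $x'$,

$$\Phi(x')\le\mathcal E(x',s(x))\le\Phi(x)+\tfrac12|x'-\hat x|^2.\tag{2}$$

For a random vector we write $\|x\|=(\mathbb E|x|^2)^{1/2}$. Entropy $H$ is in nats. The positive constants $c,C$ are absolute, except that for Gaussian cues they may depend on $\alpha$.

### 2.1 Storage Capacity

**Theorem 1.** *Let $0<\varepsilon\le1$.*

*(a) Let $x=ay$, where $y$ is any random pattern with $0<\|y\|<\infty$, and $a$ is independent of $y$ and uniform on $[1,2]$. For any $N_v$, $W$, $\theta$ and any downhill rule with $\|x-\hat x\|\le\varepsilon\|x\|$,*

$$H(s(x)\mid a)\le C\sqrt\varepsilon\,N_h .$$

*(b) If $N_v\ge N_h\ge C/\varepsilon$, there are a network and at least $\exp(c\sqrt\varepsilon\,N_h)$ patterns with the following property. For every pattern $y$ and all but finitely many $a\in[1,2]$, each standard rule returns a stable fixed point that lies within $\varepsilon|ay|$ of $ay$ and determines $y$.*

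In (a), suppose that $M$ equally likely patterns can be identified from $(s(x),a)$ with probability at least $1/2$. Fano's inequality then gives $M\le4\exp(2C\sqrt\varepsilon N_h)$, which matches (b).

Part (b) is proved in Appendix C. We prove (a) in three steps. The first two will be reused, so we isolate what they need.

Multiplying $x$ and $W$ by a constant, and $\theta$ by its square, we may assume $\|x\|=1$. Appendix B verifies the following properties for the cues of Theorems 1 and 2, with a constant $V>0$.

- **(P1)** For all $w$, all $\theta\ne0$ and all $\eta>0$, we have $\Pr(|w\cdot x-\theta|\le\eta)\le8\eta/|\theta|$.
- **(P2)** There is a random path $(x_t)_{0\le t\le1}$ such that each $x_t$ is distributed as $x$, $\|x_t-x_{t'}\|\le2|t-t'|$, and $\mathbb E\big||x_1|^2-|x_0|^2\big|\ge V$.

Assume $\|x-\hat x\|\le\varepsilon\le V/88$.

**The threshold cannot be small.** Cut the path into $\lceil1/\varepsilon\rceil\le2/\varepsilon$ equal steps. The ends of a step satisfy $\|x_{t'}-\hat x_t\|\le3\varepsilon$. Applying Eq. (2) in both directions gives $\mathbb E|\Phi(x_{t'})-\Phi(x_t)|\le9\varepsilon^2$. Summing over the steps,

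$$\mathbb E|\Phi(x_1)-\Phi(x_0)|\le18\varepsilon .$$

Next, $0\le\Phi(x)-U(s(x))\le\frac12|x-\hat x|^2$. By the definition of $U$,

$$\big|\theta\,n(s(x))-\Phi(x)-\tfrac12|x|^2\big|\le|x-\hat x|^2+|x|\,|x-\hat x| .$$

The right side has mean at most $2\varepsilon$. Compare the two ends of the path. Since $n(s)$ can change by at most $N_h$,

$$|\theta|N_h\ge V/2-22\varepsilon\ge V/4.\tag{3}$$

In words, the number of active neurons must track the squared length of the cue, in units of $2\theta$.

**Few neurons are near threshold.** Let $x'$ be distributed as $x$, and define the margins $m_\mu=|w_\mu\cdot x'-\theta|$. By (P1) and Eq. (3),

$$\sum_\mu\Pr(m_\mu\le\eta)\le G^2\eta,\qquad G=N_h\sqrt{32/V}.\tag{4}$$

However $x$ and $x'$ are coupled, $\mathbb E\Phi(x)=\mathbb E\Phi(x')$. Eq. (2) therefore gives

$$\mathbb E\sum_\mu m_\mu|s_\mu(x)-s^0_\mu(x')|=\mathbb E\big[\mathcal E(x',s(x))-\Phi(x')\big]\le\tfrac12\|x'-\hat x\|^2.\tag{5}$$

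Let $\chi\in\{-1,0,1\}^{N_h}$ be any random vector with $\mathbb E\sum_\mu m_\mu|\chi_\mu|\le\delta^2$. Treating margins below and above $\delta/G$ separately,

$$\mathbb E\sum_\mu|\chi_\mu|\le2G\delta.\tag{6}$$

To bound its entropy, use the cross-entropy with the distribution proportional to $\exp[-\sum_\mu(\lambda+\beta m_\mu)|\chi_\mu|]$, where $\lambda\ge0$ and $\beta>0$. This gives

$$H(\chi\mid x')\le\lambda\,\mathbb E\sum_\mu|\chi_\mu|+\beta\delta^2+\mathbb E\sum_\mu\ln\big(1+2e^{-\lambda-\beta m_\mu}\big).$$

By Eq. (4), $\mathbb E\sum_\mu e^{-\beta m_\mu}\le\int_0^\infty\beta e^{-\beta\eta}G^2\eta\,d\eta=G^2/\beta$. Choosing $\beta=Ge^{-\lambda/2}/\delta$ yields

$$H(\chi\mid x')\le\lambda\,\mathbb E\sum_\mu|\chi_\mu|+3G\delta e^{-\lambda/2}.\tag{7}$$

This is the familiar low-temperature estimate for free fermions with a bounded density of states.

Now suppose $x$ can be estimated from a random variable $Y$ with root-mean-square error at most $\delta$, where $\delta\ge\varepsilon$. *Resample* the cue: given $Y$, draw $x'$ from the conditional law of $x$, independently of everything else. Then $x'$ is distributed as $x$, and $\|x-x'\|\le2\delta$. Any discrete variable $Z$ defined before resampling satisfies

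$$H(Z\mid Y)=H(Z\mid Y,x')\le H(Z\mid x').$$

Take $\chi=s(x)-s^0(x')$ and $\lambda=0$. Since $\|x'-\hat x\|\le3\delta$, Eqs. (5) and (7) give

$$H(s(x)\mid Y)\le9G\delta.\tag{8}$$

**Small changes of contrast reveal the pattern.** For the cues of Theorem 1 we have $V=9/14$. If $\varepsilon>4^{-4}$, part (a) follows from $H\le N_h\ln2$. Otherwise, round $\varepsilon$ up to $4^{-J}$ with $J\ge4$, so that $\varepsilon\le V/88$.

For $1\le j\le J$, put $\eta_j=2^j\varepsilon\le2^{-j}$. Obtain $a_j$ from $a$ by flipping the binary digit of place value $\eta_j$. Then $a_jy$ is distributed as $x$, and $|a_j-a|=\eta_j$. Define

$$\chi_j=s(a_jy)-s(ay),\qquad Y_j=(a,\chi_1,\dots,\chi_j),\qquad Y_0=a.$$

The vector $aW\chi_j/(a_j-a)$ estimates $x$ from $Y_j$ with error at most $4\varepsilon/\eta_j=4\cdot2^{-j}$. For $j=0$, the zero estimate meets this bound.

We apply Eq. (5) to both cues $ay$ and $a_jy$ and add the results, for two choices of $x'$.

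- With $x'=x$, we get $\mathbb E\sum_\mu m_\mu|\chi_{j\mu}|\le(2\eta_j)^2$. Eq. (6) then gives $\mathbb E\sum_\mu|\chi_{j\mu}|\le4G\eta_j$.
- With $x'$ resampled given $Y_{j-1}$, both recalled patterns are within $18\cdot2^{-j}$ of $x'$ in root mean square. Thus Eq. (7) holds with $\delta=18\cdot2^{-j}$.

Choose $e^{-\lambda/2}=4^{j-J}$, so that $\lambda\le3(J-j)$. Then

$$H(\chi_j\mid Y_{j-1})\le G\eta_j\,[12(J-j)+54].$$

Since $\eta_j=2^{j-J}\sqrt\varepsilon$, these bounds sum to at most $132G\sqrt\varepsilon$. Eq. (8) gives $H(s(x)\mid Y_J)\le36G\sqrt\varepsilon$. By the chain rule, $H(s(x)\mid a)\le168G\sqrt\varepsilon$, which proves (a). ∎

### 2.2 Basins of Attraction

A small one-step error does not prevent the dynamics from drifting far from the cue. Our constructions exclude drift as follows. Call an open convex set $B$ a *trap* if $F(B)\subset B$.

**Lemma 1.** *If the cue lies in a trap $B$, every standard rule returns a point of $F(B)$.*

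*Proof.* This is immediate for rule 1. For rules 2 and 3, write $h=W^\top u$, where

$$\tau_h\dot u=v-u,\qquad\tau_v\dot v=F(u)-v.$$

There is a time $t_0$ at which both $u$ and $v$ lie in $B$. It is zero for rule 2, and the end of the initial transient for rule 3 (Appendix A).

Afterwards, $v$ is a weighted average of $v(t_0)$ and past values of $F(u)$. Likewise, $u$ is a weighted average of $u(t_0)$ and past values of $v$. So while $u\in B$, both stay in the convex hull of the finite set $F(B)\cup\{u(t_0),v(t_0)\}$. This hull is a compact subset of $B$, so $u$ never leaves $B$. ∎

## 3 Results

### 3.1 Limits of the Learning Rule

The learning rule of Shafiei Kafraj et al. minimizes the average of $|x-F(x)|^2$ over $W$ and $\theta$. We study its population optimum, and that of the recurrent dynamics, for

$$x\sim\mathcal N\big(0,\operatorname{diag}(\lambda_1,\dots,\lambda_{N_v})\big),\qquad\lambda_i=i^{-\alpha},\qquad N_v\ge2N_h.\tag{9}$$

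Such spectra, with $\alpha$ near 1, are a standard model of natural images (Field, 1987). Write $D=\mathbb E|x-\hat x|^2$ and $\gamma=2(\alpha-1)/(\alpha+1)$.

**Theorem 2.** *Let the cues follow Eq. (9) with $\alpha>1$, and let $N_h$ be sufficiently large in terms of $\alpha$.*

*(a) Every network (1) with a downhill rule satisfies*

$$D\ge cN_h^{-\gamma}\qquad\text{and}\qquad H(s(x))\le C\sqrt D\,N_h.$$

*(b) If $\alpha<3$, there is a network (1) for which every standard rule has*

$$D\le CN_h^{-\gamma}(\ln N_h)^{5/2}.$$

*Proof of (a).* Let $R(D)$ be the minimum of the mutual information $I(x;Y)$ over all $Y$ with $\mathbb E|x-Y|^2\le D$. We use the reverse water-filling theorem (Cover and Thomas, 2006, Theorem 10.3.3). For $k\le N_v$, it states that at distortion $D_k$ the minimum is attained and equals $R_k$, where

$$D_k=k\lambda_k+\sum_{i>k}\lambda_i,\qquad R_k=\tfrac12\sum_{i\le k}\ln(\lambda_i/\lambda_k).$$

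For our spectrum,

$$k^{1-\alpha}\le D_k\le Ck^{1-\alpha},\qquad R_k\le\alpha k/2,\qquad R_{2k}-R_k\ge k/3,$$

the last provided $2k\le N_v$.

Since $1\le\|x\|^2\le\alpha/(\alpha-1)$, normalizing the cue changes only constants. Suppose $D\le D_k$ and $k\ge k_0(\alpha)$, with $k_0$ large enough for Section 2.1 to apply. Using Eq. (8) with the optimal $Y$,

$$R(D)\le H(s(x))\le I(x;Y)+H(s(x)\mid Y)\le R_k+CN_hk^{(1-\alpha)/2}.\tag{10}$$

If $D\le D_{2k}$, this implies $k/3\le CN_hk^{(1-\alpha)/2}$. That inequality fails for $k=\lceil C'N_h^{2/(\alpha+1)}\rceil$ with $C'$ large, and this $k$ satisfies $2k\le N_v$. Hence $D>D_{2k}\ge cN_h^{-\gamma}$.

The entropy bound is trivial if $D\ge k_0^{1-\alpha}$. Otherwise, take $k=\lfloor D^{-1/(\alpha-1)}\rfloor$ in Eq. (10). The bound just proved gives $k^{(\alpha+1)/2}\le CN_h$. So $k\le N_v$, and both terms on the right are at most $CN_h\sqrt D$. ∎

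Part (b) is proved in Appendix D. The obstacle is Eq. (3): a small weight along a low-variance direction rarely brings a neuron to threshold. The construction lets each weak direction borrow drive from the leading coordinate.

### 3.2 Heterogeneous Thresholds and Asymmetric Weights

Shafiei Kafraj et al. found numerically that recall survives heterogeneous thresholds and asymmetric weights. Either feature in fact improves the scaling.

**Theorem 3.** *Let the cues follow Eq. (9) with $1<\alpha<3$, and let $N_h$ be sufficiently large. Allow either an individual threshold for each neuron, or different feedforward and feedback weights. Under any standard rule, the optimal $D$ is of order $N_h^{1-\alpha}$. Networks attaining this order have $H(s(x))\ge cN_h$.*

*Proof.* Recalled patterns lie in a subspace of dimension at most $N_h$. Therefore $D\ge\sum_{i>N_h}\lambda_i\ge cN_h^{1-\alpha}$.

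For the construction, put $K=\lfloor(3-\alpha)N_h/6\rfloor$ and $\sigma_i=\sqrt{\lambda_i}$. For $i\le K$, let $k_i=\lfloor(K/i)^{\alpha/3}\rfloor$ and take the levels

$$l_j=\frac{\sigma_i\,j}{k_i+1-j},\qquad0\le j\le k_i.$$

For each $j\ge1$, add two neurons with weights $\pm(l_j-l_{j-1})e_i$ and threshold $(l_j^2-l_{j-1}^2)/2$. This uses $2\sum_ik_i\le N_h$ neurons.

The map $F$ rounds $x_i$ to the nearest of the values $\pm l_j$. Products of open rounding cells are traps, and Lemma 1 applies unchanged.

The levels are equally spaced in the variable $p/(\sigma_i+p)$, so the rounding error is at most $\sigma_i(1+|x_i|/\sigma_i)^2/(k_i+1)$. Hence

$$D\le C\sum_{i\le K}i^{-\alpha}(i/K)^{2\alpha/3}+\sum_{i>K}i^{-\alpha}\le CN_h^{1-\alpha}.$$

Dividing each neuron's input weights by its threshold gives an equivalent asymmetric network with shared threshold 1. Finally, $H(s(x))\ge R(D)\ge cN_h$. ∎

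These estimates also hold when the cue is multiplied by any fixed $a\in[1,2]$. Thus Theorem 1(a) fails as soon as either constraint is dropped.

## 4 Conclusions

Under downhill recall, a symmetric network with a shared threshold cannot use $2^{cN_h}$ attractors while following the contrast of its cues with vanishing error. Accuracy keeps the threshold away from zero. Few neurons are then close enough to threshold to register fine detail.

For Gaussian cues with $1<\alpha<3$, root-mean-square error $\varepsilon$ takes $\varepsilon^{-(\alpha+1)/(\alpha-1)}$ hidden neurons, up to logarithms. With heterogeneous thresholds or asymmetric weights it takes order $\varepsilon^{-2/(\alpha-1)}$. This gives a computational benefit to two features that Shafiei Kafraj et al. introduced for biological realism.

These are scaling results. The constants are not optimized and give no useful numerical bound at the sizes used for MNIST or CIFAR-10. The optimal exponent for $\alpha\ge3$ remains open. So does the case of recall that can raise the energy, which may happen when $h(0)=0$ and the ratio of time constants is held fixed.

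## A The Standard Rules Are Downhill

**Rule 1.** We have

$$\Phi(F(v))\le U(s^0(v))=\Phi(v)-\tfrac12|v-F(v)|^2.$$

So every iterate is downhill. Since $F$ takes finitely many values, the iteration reaches a fixed point.

**Energy along Eq. (1).** Consider any absolutely continuous solution on $[t_0,t_1]$, and put $g_\mu=w_\mu\cdot v-\theta$. The function $h_\mu$ is continuously differentiable, and the set where $h_\mu>\theta$ is a countable union of intervals.

At a left endpoint with $h_\mu=\theta$, we have $g_\mu=\tau_h\dot h_\mu\ge0$. At a right endpoint with $h_\mu=\theta$, we have $g_\mu\le0$. Summing over the intervals gives $\int s_\mu\dot g_\mu\,dt\le[s_\mu g_\mu]_{t_0}^{t_1}$. Consequently,

$$[\mathcal E(v,s)]_{t_0}^{t_1}\le\int_{t_0}^{t_1}(v-Ws)\cdot\dot v\,dt=-\tau_v\int_{t_0}^{t_1}|\dot v|^2dt\le0.$$

**Rule 2.** The initial energy is $\Phi(x)$, and $U(s)\le\mathcal E(v,s)$ always. So the rule is downhill.

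**Rule 3.** Precisely, this rule returns a hidden state that is visited at some time after $t_0=\sqrt{\tau_h\tau_v}$ for arbitrarily small values of $\tau_h/\tau_v$.

Write $h=W^\top u$, with $\tau_h\dot u=v-u$ and $u(0)=0$. As the ratio tends to zero, $v\to x$ uniformly on $[0,t_0]$, and $u(t_0)\to x$. Since $s=s^0(u)$, the energy at $t_0$ tends to $\Phi(x)$. The returned state therefore has $U(s)\le\Phi(x)$.

## B Properties of the Cue Distributions

Property (P1) is trivial for $\eta>|\theta|/2$. For smaller $\eta$, it holds whenever $w\cdot x$ either vanishes or has density at most $2/|p|$ at each $p\ne0$. Every centered Gaussian has this property. So does $a\,(w\cdot y)$, conditionally on $y$.

For (P2) with variable contrast, let $u$ be uniform on $[0,2]$ and independent of $y$. Set

$$x_t=a_ty,\qquad a_t=1+\operatorname{dist}(u+t,2\mathbb Z).$$

Each $a_t$ is uniform on $[1,2]$, the map $t\mapsto a_t$ is 1-Lipschitz, and $a_1=3-a_0$. The normalization gives $\|y\|^2=3/7$. So we may take $V=\frac37\,\mathbb E|a_1^2-a_0^2|=9/14$.

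For normalized Gaussian cues, take $x_t=\cos(\pi t/2)\,x+\sin(\pi t/2)\,x'$, with $x'$ an independent copy. The leading variance is at least $(\alpha-1)/\alpha$. Condition on the leading coordinates of $x$ and $x'$ and apply Jensen's inequality. Independent standard Gaussians satisfy $\mathbb E|g^2-g'^2|=4/\pi$, so we may take $V=4(\alpha-1)/(\pi\alpha)$.

## C A Network Attaining the Capacity Bound

We prove Theorem 1(b). Each bit of a pattern is held by a relay of neuron pairs. As contrast increases, one pair cancels itself exactly when the next takes over.

**Parameters.** Set

$$Q=\lceil\varepsilon^{-1/2}\rceil,\qquad\omega=\frac1{1000Q^2},\qquad T=750Q^2,\qquad r=\Big\lfloor\frac{N_h\omega}{402}\Big\rfloor\ge1,$$

$$d=Qr,\qquad\theta=\frac{\omega}{100r},\qquad\rho^2=\frac{\theta Q\omega}4 .$$

Then $c\sqrt\varepsilon N_h\le d<N_v$ and $\rho\sqrt d=Q\omega/20$. For orthonormal $e_0,\dots,e_d$, the $2^d$ patterns are

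$$y=e_0+\rho\sum_{i=1}^dz_ie_i,\qquad z\in\{\pm1\}^d.$$

Two typical patterns are at distance of order $\sqrt\varepsilon$, which for small $\varepsilon$ is much larger than the recall error.

For $-Q\le k\le T+Q$, put $t_k=(1-k\omega)^{-1/2}$. Then $t_0=1$ and $t_T=2$. All $t_k$ lie in $[0.99,2.01]$, and consecutive gaps lie in $[0.4\omega,5\omega]$. Let $\bar t_k$ be the harmonic mean of $t_k$ and $t_{k+Q}$.

**Relay neurons.** For each $i$, and each $k\equiv i\pmod Q$ with $-Q<k<T$, add two neurons with weights

$$(\theta/\bar t_k)\,e_0\pm\rho\,\bar t_k\,e_i .$$

There are at most $2r/\omega$ such neurons. Since $t_k^{-2}-t_{k+Q}^{-2}=Q\omega$,

$$\frac\theta{\bar t_k}=\frac\theta2\Big(\frac1{t_k}+\frac1{t_{k+Q}}\Big),\qquad\rho^2\bar t_k=\frac\theta2\Big(\frac1{t_k}-\frac1{t_{k+Q}}\Big).$$

So the neuron whose sign agrees with $z_i$ has $w\cdot y=\theta/t_k$, and its partner has $w\cdot y=\theta/t_{k+Q}$.

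Take a cue $ay$ with $t_l<a<t_{l+1}$ and $0\le l<T$. For each $i$, exactly one pair has just one active member, namely the pair with $k\le l<k+Q$. The output along $e_i$ is therefore $z_i\rho\bar t_k$, which determines $z_i$.

The output $P_l$ along $e_0$ does not depend on $z$. It satisfies

$$P_0\le1.02\,d\theta<1,\qquad P_l-P_{l-1}\le2.04\,r\theta<0.03\omega.$$

**Contrast neurons.** Put $c_l=(t_l+t_{l+1})/2$. The sequence $c_l-P_l$ is positive and increasing. For $l=0,\dots,T-1$ in turn, add as many neurons of weight $(\theta/t_l)e_0$ as possible while the total weight of all contrast neurons stays at most $c_l-P_l$.

Each weight is at least $\theta/2$, so this uses at most $4/\theta=400r/\omega$ neurons. The total number of neurons is at most $N_h$. Give any remaining neurons zero weights.

**Stability.** We now have $F(ay)=c_ly+u$, with $|u_0|\le\theta$ and $|u_i|\le5\rho Q\omega$. Every nonzero weight satisfies $w\cdot y=\theta/t_k$ for some $k$. Hence $w\cdot c_ly-\theta$ has the same sign as $w\cdot ay-\theta$, and

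$$|w\cdot c_ly-\theta|\ge0.2\,\omega\theta/2.01>0.09\,\theta\omega .$$

On the other hand,

$$|w\cdot u|\le1.02\,\theta^2+10.05\,\rho^2Q\omega<0.02\,\theta\omega .$$

Thus $ay$ and $F(ay)$ lie in the same open cell of the hyperplanes $w_\mu\cdot v=\theta$. This cell is a trap on which $F$ is constant. So $F(ay)$ is a stable fixed point, and by Lemma 1 every standard rule returns it. Finally,

$$|F(ay)-ay|\le2.5\omega+\theta+5Q\omega\rho\sqrt d\le3\omega\le\varepsilon|ay|.\qquad∎$$

## D A Network Attaining the Error Exponent

We prove Theorem 2(b). Let $\sigma_i=i^{-\alpha/2}$ and $L=\sqrt{20\ln N_h}$. Divide the cue by $L$, so that $x_i$ has standard deviation $\sigma_i/L$. It suffices to achieve mean squared error $CLN_h^{-\gamma}\ln N_h$ for this rescaled cue.

The network will use at most $C/\theta$ neurons, so we can take $\theta=C/N_h$. Put $K=\lceil\theta^{-2/(\alpha+1)}\rceil$. Let $I$ be the last index with $\sigma_I^2>10^{-6}\theta$, so that $I\asymp\theta^{-1/\alpha}$. For large $N_h$ we have $2\le I<K\le N_h$.

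The network acts separately on three orthogonal blocks, so a product of traps for the blocks is a trap.

- Coordinates beyond $K$ receive no weights. They contribute error at most $CK^{1-\alpha}\le C\theta^\gamma$.
- The *strong* coordinates $2,\dots,I$ are treated in D.1.
- Coordinate 1 and the *weak* coordinates $I<i\le K$ are treated in D.2–D.4.

### D.1 Strong coordinates

Let $m=I-1$. Choose an orthonormal basis $u_1,\dots,u_m$ of this block with $u_j\cdot e_2=m^{-1/2}$ for every $j$. Write the variance of $u_j\cdot x$ as $\nu_j^2/L^2$. Then $\nu_j^2\ge\sigma_2^2/m$ and $\sum_j\nu_j^2\le C$.

With $l_k=\sqrt{2\theta k}$, add neurons of weights $\pm(l_k-l_{k-1})u_j$ for $1\le k\le\lceil\nu_j^2/(2\theta)\rceil$. There are at most $C/\theta$ of them.

Since $\theta/(l_k-l_{k-1})=(l_k+l_{k-1})/2$, these neurons round $p=u_j\cdot v$ to the nearest available level $\pm l_k$. The open rounding cells are traps.

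For $|p|\le\nu_j$, the error is at most $\min(|p|,\theta/|p|)$, whose square has integral $\frac83\theta^{3/2}$. The density of $u_j\cdot x$ is at most $CL\sqrt m$. So on the event that all $|u_j\cdot x|\le\nu_j$, this block contributes at most

$$CL(m\theta)^{3/2}\le CL\,\theta^{3(\alpha-1)/(2\alpha)}\le CL\,\theta^\gamma .$$

The last step uses $\alpha<3$.

### D.2 Staircases with a shared threshold

**Lemma 2.** *Let $q$ be odd, nondecreasing, and left-continuous on $(0,\infty)$. For any vector $u$, there are at most $4q(2)/\theta$ neurons whose total output is $u\,\tilde q(u\cdot v)$, where*

$$|\tilde q(p)-q(p)|\le\min(|q(p)|,\theta/|p|)\qquad\text{for }|p|\le2.$$

*The lengths of their weights sum to at most $2q(2)|u|$.*

*Proof.* Start with $S_0=t_0=0$. Define

$$t_j=\inf\{t>0:q(t)-\theta/t>S_{j-1}\}.$$

Stop if $t_j\ge2$. Otherwise, add neurons of weights $\pm(\theta/t_j)u$ and set $S_j=S_{j-1}+\theta/t_j$.

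The $t_j$ with $j\ge1$ are positive and nondecreasing, and $q(p)\ge S_j$ for $p>t_j$. Thus $S_j\le q(2)$. Each step adds more than $\theta/2$, which gives the bounds on the number and lengths of the weights.

For $t_j<p\le t_{j+1}$ we have $\tilde q(p)=S_j$, and left-continuity gives $q(p)\le S_j+\theta/p$. Negative $p$ follow by oddness. ∎

### D.3 Driving the weak coordinates

Let $\kappa=\big(1000\sum_{j\le K}\sigma_j^{2/3}\big)^{-1/2}$. For weak $i$, define

$$\zeta_i=\kappa\sigma_i^{1/3},\qquad r_i=\frac{\sigma_i}{\zeta_i},\qquad b_i=\frac\theta{\zeta_i\sigma_i}.$$

Also put $A^2=\theta/\kappa^3$ and $b_*=10^4A^{2/3}$. Sums over $i$ below run over the weak coordinates.

We have $\sum_i\zeta_i^2\le10^{-3}$. Since $\alpha<3$,

$$\theta\le A^2\asymp\theta K^{(3-\alpha)/2}\asymp\theta^\gamma,$$

so $b_*\le1$ for large $N_h$. The relations $r_i^2b_i=A^2$ and $r_i/b_i=\sigma_i^2/\theta\le10^{-6}$ give

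$$b_i\ge b_*,\qquad r_i=A/\sqrt{b_i}\le10^{-6}b_* .$$

Define a local resolution

$$\Delta(p)=\frac{100A}{\sqrt{\max(|p|,b_*)}}\le10^{-4}b_* .$$

The *fine grid* is given by $g_0=0$, $g_{j+1}=g_j+\Delta(g_j)$ and $g_{-j}=-g_j$ for $j\ge0$. The *coarse grid* is $\{g_{10j}\}$. Let $[p]_f$ and $[p]_c$ denote rounding to the nearest point of these grids, with ties broken toward zero. Both are at most $2|p|$ in absolute value.

Define the odd nondecreasing functions

$$f_i(p)=\operatorname{sgn}(p)\max(|p|-b_i,0),\qquad f_0(p)=p-\sum_i\zeta_i^2f_i(p).$$

Apply Lemma 2 with the following choices, the last two for every weak $i$.

| $u$ | $q(p)$ |
|---|---|
| $e_1$ | $f_0([p]_f)$ |
| $e_1+e_i/\zeta_i$ | $\frac12\zeta_i^2f_i([p]_c)$ |
| $e_1-e_i/\zeta_i$ | $\frac12\zeta_i^2f_i(p)$ |

This uses at most $17/\theta$ neurons. In the coordinates $y=v_1$ and $\eta_i=v_i/\zeta_i$, the map $F$ is

$$\hat\eta_i=\tfrac12\big(f_i([y+\eta_i]_c)-f_i(y-\eta_i)\big)+d_i^+-d_i^-,\tag{11}$$

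$$\hat y=[y]_f+d_0+\sum_i\zeta_i^2\Big\{\tfrac12\big(f_i([y+\eta_i]_c)+f_i(y-\eta_i)\big)-f_i([y]_f)+d_i^++d_i^-\Big\}.\tag{12}$$

Here $d_0$ and $\zeta_i^2d_i^\pm$ are the errors from Lemma 2. For arguments in $[-2,2]$ they are bounded as follows. First,

$$|d_0|\le\min(2|y|,\theta/|y|)\le2A.$$

At $p=y\pm\eta_i$, the error $d_i^\pm$ vanishes if $|p|\le b_i/2$. Otherwise,

$$|d_i^\pm|\le\frac\theta{\zeta_i^2|p|}=\frac{A\sqrt{b_i}}{|p|}\le\frac{2A}{\sqrt{\max(|p|,b_i)}}\le\frac{\Delta(p)}{50}.$$

### D.4 A trap around each cue

Fix a cue with $|x_1|\le1$ and $|x_i|\le\sigma_i$ for all weak $i$. In the new coordinates it is $(y^0,\eta^0)$, with $|\eta_i^0|\le r_i$. We may assume that $y^0$ is not a rounding tie. Put

$$\Lambda=\max(|y^0|,b_*)\le1,\qquad\delta=\Delta(y^0)\ge100A.$$

Let $c_i^-\le y^0+\eta_i^0\le c_i^+$ be consecutive coarse grid points, and set $\eta_i^\pm=c_i^\pm-y^0\pm3\delta$. Let $B$ be the open box in which $y$ lies in the interior of the rounding cell of $g=[y^0]_f$, and $\eta_i^-<\eta_i<\eta_i^+$ for every $i$. It contains the cue. We show that it is a trap.

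Every fine gap is at most $10^{-4}\Lambda$, and $r_i\le10^{-6}\Lambda$. Hence all arguments and grid points used below lie in the window $|p-y^0|\le\Lambda/10$. On this window, $0.9\delta\le\Delta(p)\le1.1\delta$. So the fine gaps there lie in $[0.9\delta,1.1\delta]$ and the coarse gaps in $[9\delta,11\delta]$. On $B$,

$$|y-y^0|\le1.1\delta,\qquad|y-g|\le0.55\delta,\qquad|\eta_i-\eta_i^0|\le14\delta,\qquad|d_0|,|d_i^\pm|\le\delta/40.$$

Each weak coordinate is of one of two kinds.

- **Driven:** $|y^0|\ge2b_i$. Then $f_i$ is affine with slope 1 throughout the window.
- **Undriven:** $|y^0|<2b_i$. Then $\Lambda\le2b_i$, so $r_i\le\delta$. Hence $|\eta_i|\le15\delta$ on $B$, while $\eta_i^+\ge2\delta$ and $\eta_i^-\le-2\delta$.

*The leading coordinate stays in its cell.* In the driven case, $\eta_i$ cancels from the braces in Eq. (12), apart from a rounding error of at most $5.5\delta$. In the undriven case, use the bound on $\eta_i$ and the fact that $f_i$ is 1-Lipschitz. Either way, the braces are at most $20\delta$ in absolute value. Therefore

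$$|\hat y-g|\le\delta/40+20\delta/1000<0.45\delta.$$

*The weak coordinates stay in their intervals.* The point $y+\eta_i^+$ lies in $[c_i^++1.9\delta,\,c_i^++4.1\delta]$. It therefore rounds to $c_i^+\le y+\eta_i^+-\delta$. By monotonicity, Eq. (11) gives

$$\hat\eta_i\le\tfrac12\big(f_i(y+\eta_i^+-\delta)-f_i(y-\eta_i^+)\big)+\frac\delta{20}\le\eta_i^+-\frac\delta2+\frac\delta{20}<\eta_i^+ .$$

In the driven case, the second inequality uses the unit slope. In the undriven case, it uses the Lipschitz bound and $2\eta_i^+-\delta\ge0$. The mirror-image argument gives $\hat\eta_i>\eta_i^-$.

So $B$ is a trap. In the original coordinates, its points are within squared distance

$$(1.1\delta)^2+10^{-3}(14\delta)^2\le2\delta^2$$

of the cue.

### D.5 The total error

The density of $x_1$ is at most $L$. By Lemma 1, the cues treated in D.4 contribute error at most

$$CLA^2\int_{-1}^1\frac{dp}{\max(|p|,b_*)}\le CL\,\theta^\gamma\ln N_h$$

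in this block.

The probability that any of the $K$ range conditions in D.1 and D.4 fails is at most $2Ke^{-L^2/2}\le2N_h^{-9}$. Every recalled pattern has length at most $\sum_\mu|w_\mu|\le CK$. By the Cauchy–Schwarz inequality, this event contributes at most $CN_h^{-5/2}$.

Adding the three blocks and multiplying by $L^2$ gives $D\le CN_h^{-\gamma}(\ln N_h)^{5/2}$. ∎
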